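# The Majority Washdown Algorithm: Recovering Latents from 4d + 3 Indicators with Impurities of Degree d, without Faithfulness

Claude

*Autonomous unpublished manuscript*

## Abstract

The Washdown algorithm learns a pure measurement model when the distribution is faithful and every latent has three pure indicators. We replace these assumptions by a counting condition. No two latents are perfectly correlated, and each has at least $4d+3$ linear indicators that measure only that latent. The error of each such indicator is correlated with at most $d$ other variables, and no variable is correlated with the errors of more than $d$ such indicators of one latent. Given $d$ and the population covariance matrix of $p$ variables, we recover these latents, their loadings and their correlations in $O(p^3\log p)$ operations, for all parameter values. We then extract a pure model with three indicators per latent, in polynomial time for each fixed $d$. Variables outside the clusters may form additional groups, but not in a faithful measurement/structural model with no other latents. The number $4d+3$ is optimal for even $d$, and within one of optimal for odd $d$.

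## 1 The Washdown algorithm, by majority vote

Theorem 1 of Silva (n.d.) states that `Washdown` returns a correct, almost pure measurement model containing all the latents. It assumes a linear measurement/structural model with three pure indicators per latent, faithfulness, and access to an idealized score. This paper describes a variation that tolerates $d$ impurities per indicator and needs no faithfulness to find the latents. The case $d=0$ contains the original guarantee. Section 2 proves correctness, Section 3 shows that the number of indicators is essentially the least possible, and Section 4 deals with sampling error and running time.

The idea is to outvote the impurities. Two indicators of one latent have proportional rows in the covariance matrix, except where one of them is impure. We therefore link two variables when their rows are proportional in all but $2d$ positions. Two facts make this work:

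- if each cluster has $4d+3$ members, linked variables have exactly proportional covariances with every latent, even when neither belongs to a cluster. So no chain of links can join two clusters;
- the same number of indicators guarantees that three per latent can be chosen with no impurity among the chosen ones.

Table 1 gives the procedure.

---

**function** `MajorityWashdown`
**inputs** a covariance matrix $\Sigma=(\sigma_{XY})$ over a set $\mathbf V$ of $p$ variables; an integer $d\ge0$
**output** disjoint groups, loadings $\hat\lambda$, matrices $\hat\phi$ and $\hat\theta$, and three chosen variables per group

1. *Link.* Distinct $X,Y$ are *linked with ratio* $c\neq0$ if $\sigma_{YZ}=c\,\sigma_{XZ}$ for all but at most $2d$ variables $Z\notin\{X,Y\}$. The *groups* are the connected components of the links, and $K(X)$ is the group of $X$. Take a rooted spanning tree of each group. Give the root weight 1, and set $w_Y=c\,w_X$ along each tree edge from $X$ to $Y$, where $c$ is a ratio for that edge. Put $\nu_{XY}=\sigma_{XY}/(w_Xw_Y)$.

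2. *First wash.* Let $u(Z,K)$ be a most frequent value of $\nu_{ZY}$ over $Y\in K\setminus\{Z\}$. The *score* of $Z$ is the number of $Y\ne Z$ with $\nu_{ZY}\ne u(Z,K(Y))$. Discard simultaneously all variables of score greater than $d$.

3. *Second wash.* Let $\psi_{KK'}=\psi_{K'K}$ be a most frequent value of $\nu_{XY}$ over the remaining $X\in K$, $Y\in K'$ with $X\ne Y$ (zero if there is no such pair). A pair of remaining variables is *deviant* if $\nu_{XY}\neq\psi_{K(X)K(Y)}$. Discard simultaneously all variables in more than $d$ deviant pairs. Then discard every group $K$ that has fewer than $4d+3$ remaining members or has $\psi_{KK}\le0$.

4. *Merge.* Put $\hat\lambda_X=w_X\sqrt{\psi_{K(X)K(X)}}$ and $\hat\phi_{KK'}=\psi_{KK'}/\sqrt{\psi_{KK}\psi_{K'K'}}$. While two groups have rows of $\hat\phi$ that are equal up to sign, merge them, first reversing one if the signs are opposite. Reversing a group negates its loadings and its off-diagonal entries in $\hat\phi$. Put $\hat\theta_{XY}=\sigma_{XY}-\hat\lambda_X\hat\lambda_Y\hat\phi_{K(X)K(Y)}$.

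5. *Purify.* Using Lemma 4, choose three variables from each group so that no two chosen variables form a deviant pair.

---

Table 1: The `MajorityWashdown` algorithm.

The main successors of `Washdown` are `BuildPureClusters` (Silva et al., 2006) and `FindOneFactorClusters` (Kummerfeld and Ramsey, 2016). Their guarantees rest on faithfulness and on pure indicators. So do those of later rank-based and score-based searches (Dong et al., 2024; Ng et al., 2024), which also treat latent hierarchies that we do not consider. Bing et al. (2023) find proportional rows without faithfulness, but assume uncorrelated errors. For $d=0$, our link test is the familiar tetrad, or proportional-row, test. Vicard (2000) allows correlated errors in a one-factor model whose error graph is known.

The closest results for an unknown error graph and worst-case error covariances are the sparse plus low-rank decompositions of Chandrasekaran et al. (2011) and Hsu et al. (2011). They need an incoherence condition, which limits how unequal the loadings can be, and they require the whole error matrix to be sparse. We need neither. Replacing known validity by a majority condition has a precedent in work on invalid instruments (Kang et al., 2016). The sources of our purification step are given before Lemma 4.

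## 2 Correctness of MajorityWashdown

All variables are centered and have finite variances. We are given the population covariance matrix and $d$, and we assume the following.

- **(A1)** There are latents $L_1,\dots,L_k$ with unit variances and correlations $\phi_{ab}$, where $|\phi_{ab}|<1$ for $a\ne b$. There are disjoint *clusters* $C_1,\dots,C_k\subseteq\mathbf V$. Each $X\in C_a$ satisfies $X=\lambda_XL_a+e_X$, where $\lambda_X\neq0$ and $e_X$ is uncorrelated with every latent.

Say that a cluster member $X$ is *impure with* $Y\in\mathbf V\setminus\{X\}$ if $\operatorname{Cov}(e_X,Y)\ne0$.

- **(A2)** Each cluster member is impure with at most $d$ variables.
- **(A3)** For each $Y\in\mathbf V$ and each $a$, at most $d$ members of $C_a$ are impure with $Y$.
- **(A4)** Each cluster has at least $4d+3$ members.

Nothing else is assumed. The latents may be related in any way. There may be any number of variables outside the clusters, and these may measure several latents and depend arbitrarily on each other. For $d=1$, seven indicators per latent suffice even if none of them is pure.

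Write $r_b(Y)=\operatorname{Cov}(L_b,Y)$. Then $r_b(X)=\lambda_X\phi_{ab}$ for $X\in C_a$, and

$$\sigma_{ZY}=\lambda_Z\,r_b(Y)\qquad\text{if } Z\in C_b,\ Y\neq Z,\text{ and } Z \text{ is not impure with } Y.\tag{1}$$

The first lemma applies to all variables, inside or outside the clusters.

**Lemma 1** *If $X$ and $Y$ are linked with ratio $c$, then $r_b(Y)=c\,r_b(X)$ for every $b$. Hence for each group $K$ there are numbers $g_b(K)$ such that*

$$r_b(Y)=w_Y\,g_b(K)\qquad\text{for all }Y\in K.\tag{2}$$

**Proof of Lemma 1:**

Remove from $C_b$ the variables $X$ and $Y$, the exceptions of the link, and the members that are impure with $X$ or with $Y$. By (A3), at most $2+2d+d+d$ members are removed. By (A4), some $Z$ remains. By (1),

$$\lambda_Zr_b(Y)=\sigma_{YZ}=c\,\sigma_{XZ}=c\,\lambda_Zr_b(X).$$

Divide by $\lambda_Z$. Equation (2) follows by induction along the spanning tree. □

**Lemma 2** *Each cluster $C_b$ lies in one group $K_b$, these groups are distinct, and $g_b(K_b)\ne0$. Every cluster member survives the first wash.*

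**Proof of Lemma 2:**

By (1) and (A2), any $X,Y\in C_b$ are linked with ratio $\lambda_Y/\lambda_X$. So $C_b$ lies in one group. If $C_a$ and $C_b$, with $a\neq b$, lay in the same group, then (2) applied to $r_a$ and $r_b$ would make $(1,\phi_{ab})$ and $(\phi_{ab},1)$ proportional. This contradicts $|\phi_{ab}|<1$.

For $Z\in C_b$ we have $\lambda_Z=r_b(Z)=w_Zg_b(K_b)$, so $g_b(K_b)\ne0$. Combining (1) and (2),

$$\nu_{ZY}=g_b(K_b)\,g_b(K(Y))\qquad\text{if } Z\in C_b,\ Y\ne Z,\text{ and } Z\text{ is not impure with }Y.\tag{3}$$

The right side depends on $Y$ only through its group. A most frequent value has no more exceptions than this value has, so the score of $Z$ is at most $d$ by (A2). □

The next lemma shows that every vote involving a true latent has the right outcome, however many outside variables take part.

**Lemma 3** *If a group $K$ has a member that survives the first wash, then $\psi_{KK_b}=g_b(K)g_b(K_b)$ for every $b$. Every cluster member survives step 3.*

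**Proof of Lemma 3:**

Let $X\in K$ survive the first wash. Of the at least $4d+2$ members of $C_b\setminus\{X\}$, at most $d$ are impure with $X$, and at most $d$ count toward the score of $X$. Any other member $Z$ gives $u(X,K_b)=\nu_{XZ}=g_b(K)g_b(K_b)$, by (3).

By Lemma 2, $K_b\setminus\{X\}$ has at least $4d+2$ survivors $Y$. For all but at most $d$ of them, $\nu_{XY}=u(X,K_b)$. This holds for every survivor $X\in K$, so $g_b(K)g_b(K_b)$ wins the vote for $\psi_{KK_b}$ by a strict majority.

By (3), a member $Z$ of $C_b$ now forms deviant pairs only with variables that it is impure with. There are at most $d$ of these. So $K_b$ retains all of $C_b$, and $\psi_{K_bK_b}=g_b(K_b)^2>0$. □

After step 3, the deviant pairs form a graph of maximum degree at most $d$. Purification asks for an independent set with three vertices in each group.

Haxell (2001) proved that classes of size $2d$ admit an independent set with one vertex in each class. Splitting each class into three parts would thus require size $6d$. See Dai et al. (2025) for other bounds on this problem. We adapt Haxell's alternating tree, together with the lazy updates of Annamalai (2018) and Graf and Haxell (2020). The saving comes from protecting all three chosen vertices of each class that the tree reaches, so that the tree needs only about one further vertex per class.

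**Lemma 4** *Let a graph with at most $p$ vertices and maximum degree at most $d$ be partitioned into classes of size at least $4d+3$. Then it has an independent set with exactly three vertices in each class. For $d\geq1$, such a set can be found in time $p^{O(d^5)}$.*

**Proof of Lemma 4:**

For $d=0$ any choice works, so let $d\ge1$. Trim each class to exactly $4d+3$ vertices. Let $I$ be an independent set with at most three vertices in each class and fewer than three in some class $R$. We show how to raise the count in $R$ by one without changing the other counts. Starting from $I=\emptyset$, at most $p$ such augmentations are needed.

The *blockers* of a vertex are its neighbors in $I$. A vertex is *free* if it has no blockers. We maintain pairwise disjoint *layers* $A_1,\dots,A_\ell$ of vertices outside $I$, starting with $\ell=0$. Let $B_i$ be the set of blockers of the vertices of $A_i$. Let $S_0=\{R\}$, let $S_i$ be the set of classes that meet $B_i$, and put $n_i=|S_0|+\dots+|S_i|$. Set

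$$\mu=\frac1{2d+3},\qquad\delta=\frac1{6d^2+10d+6}.$$

Call $A_i$ *stuck* if at most $\mu|A_i|$ of its vertices are free. We keep these invariants:

- (a) the union of the layers is independent;
- (b) the vertices of $A_i$ lie in distinct classes, all belonging to $S_0\cup\dots\cup S_{i-1}$;
- (c) the sets $S_i$ are pairwise disjoint, and no class contains blockers of two different vertices of one layer;
- (d) $|A_i|\ge\delta n_{i-1}$;
- (e) every layer except possibly the last is stuck.

By (c) and (d), a stuck layer satisfies

$$|B_i|\ge|S_i|\ge(1-\mu)|A_i|\ge\delta n_{i-1}/2.\tag{4}$$

*Growing.* Suppose that $\ell=0$ or $A_\ell$ is stuck. Put $n=n_\ell$, and let $I'$ be the part of $I$ in the $n$ classes of $S_0\cup\dots\cup S_\ell$. Let $U$ be the set of vertices in these classes that are neither in nor adjacent to $I'\cup A_1\cup\dots\cup A_\ell$. We count the excluded vertices.

- The set $I'$ excludes at most $3(d+1)n$ vertices.
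- By (c), the layers contain at most $n$ vertices that are not free. Each is adjacent to $I'$, so it excludes at most $d-1$ further vertices.
- The layers contain at most $\mu n/(1-\mu)=n/(2d+2)$ free vertices. Each excludes at most $d+1$ vertices.

Therefore

$$|U|\ge\big(4d+3-3(d+1)-(d-1)-\tfrac12\big)n=n/2 .$$

Say that two vertices of $U$ conflict if they are adjacent, lie in the same class, or have blockers in a common class. Each vertex conflicts with at most $d+(4d+2)+3d^2$ others. A greedy choice gives a conflict-free subset of $U$ of size at least $\delta n$, which we append as $A_{\ell+1}$. Its blockers lie outside the $n$ classes, so the invariants hold.

*Collapsing.* Suppose that $A_\ell$ is not stuck. It then has more than $\mu\delta n_{\ell-1}$ free vertices. If one lies in $R$, add it to $I$, and the augmentation is finished.

Otherwise let $f_t$ count the free vertices of $A_\ell$ in classes of $S_t$, for $1\le t<\ell$. By (4), $n_t\ge(1+\delta/2)n_{t-1}$ for these $t$, so $\sum_{t<\ell}n_t\le3n_{\ell-1}/\delta$. Hence some $t$ has

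$$f_t\ge\mu\delta^2n_t/3.$$

Add these $f_t$ vertices to $I$. For each one, remove from $I$ a vertex of $B_t$ in the same class. This is possible by (b) and the definition of $S_t$. Delete all layers after $A_t$.

The set $I$ is still independent and has the same count in every class. By (a), the remaining layers acquire no new blockers. By (c), $B_1,\dots,B_{t-1}$ are unchanged, while $B_t$ loses $f_t$ vertices. So the invariants hold.

*Number of steps.* Put $\beta_i=1+|B_1|+\dots+|B_i|$, so that $\beta_i\le3n_i\le p$. Let $\eta=\mu\delta^2/9$ and $z_i=\lfloor\log_{1+\eta}\beta_i\rfloor$. A collapse to layer $t$ multiplies $\beta_t$ by at most $1-\eta$, so it lowers $z_t$. Thus each growing step, and each collapse that does not finish the augmentation, strictly decreases $(z_1,\dots,z_\ell,\infty)$ in lexicographic order.

By (4), a stuck layer has $\beta_i\ge(1+\eta)\beta_{i-1}$, so $z_1<\dots<z_{\ell-1}$. All $z_i$ lie between 0 and $Q=\log_{1+\eta}p$. There are therefore $O(Q\,2^Q)=p^{O(d^5)}$ possible sequences, and each step takes polynomial time. □

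One case remains to be examined. In a *linear measurement/structural model*, each observed variable is a linear function of its parents plus an error, and has at least one latent parent. The edges among observed variables are acyclic, and no observed variable is a parent of a latent. The errors may be correlated with each other, but not with the latents. Call such a model *tetrad-faithful* if every constraint $\sigma_{XU}\sigma_{YU'}=\sigma_{XU'}\sigma_{YU}$ on four distinct variables that holds in $\Sigma$ holds for all values of the edge coefficients.

**Lemma 5** *Suppose also that $\mathbf V$ is generated by a tetrad-faithful linear measurement/structural model whose latents are exactly $L_1,\dots,L_k$. Then step 4 merges every remaining group with one of $K_1,\dots,K_k$.*

**Proof of Lemma 5:**

Let $X,Y$ be linked with ratio $c$, named so that $Y$ is not an ancestor of $X$. Let $T$ consist of the variables outside $\{X,Y\}$ that are not exceptions of the link. Choose a latent parent $L_b$ of $Y$, and add $t$ to the coefficient of $L_b\to Y$. Each variable $U$ becomes $U+t\tau_UL_b$, with $\tau_Y=1$ and $\tau_X=0$.

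Let $x(t)$ and $y(t)$ be the vectors of covariances of $X$ and $Y$ with $T$. Let $r=(r_b(U))_{U\in T}$ and $\tau=(\tau_U)_{U\in T}$. Then

$$x(t)=x(0)+t\,r_b(X)\tau,\qquad y(t)=c\,x(0)+t\,r+t\,r_b(Y)\tau+t^2\tau.$$

By Lemma 1, $y(t)-c\,x(t)=t\,r+t^2\tau$. By faithfulness, all $2\times2$ minors of $(x(t),y(t))$ vanish for every $t$. Their linear terms show that $x(0)$ and $r$ are linearly dependent.

As in Lemma 1, each cluster $C_a$ has a member in $T$ that is not impure with $X$. For $a=b$ this shows that $r\ne0$, so $x(0)=\kappa r$ for some $\kappa$. For general $a$, equation (1) then gives $r_a(X)=\kappa\phi_{ab}$. Hence $X-\kappa L_b$ is uncorrelated with all latents and with all of $T$. The same holds for $Y-c\kappa L_b$.

So every $X$ in a group with at least two members has the form $\kappa_XL_{b(X)}+e'_X$. Here $e'_X$ is uncorrelated with the latents, and is correlated with at most $2d+1$ other observed variables. No two columns of $(\phi_{ab})$ are proportional. By (2), we may therefore take $b(X)=b(K)$ and $\kappa_X=w_Xh_K$ throughout each such group $K$, for some index $b(K)$ and number $h_K$. In particular, $b(K_a)=a$.

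Let $K,K'$, possibly equal, each retain at least $4d+3$ members in step 3, and fix a retained $X\in K$. Since $4d+2>d+(2d+1)$, some retained $Y\in K'\setminus\{X\}$ is uncorrelated with $e'_X$ and does not form a deviant pair with $X$. Hence

$$\psi_{KK'}=\nu_{XY}=h_Kh_{K'}\phi_{b(K)b(K')}.$$

Groups with $h_K=0$ are discarded. For every other group $K$, its row of $\hat\phi$ equals the row of $K_{b(K)}$ up to sign. □

We can now state the main result.

**Theorem 1** *Assume (A1)–(A4). Given $\Sigma$ and $d$, the output of* `MajorityWashdown` *has the following properties, after a suitable choice of sign for each latent.*

1. *There are distinct output groups $K_1,\dots,K_k$ with $C_a\subseteq K_a$. Moreover $\hat\phi_{K_aK_b}=\phi_{ab}$, and $\hat\lambda_X=\lambda_X$ for every cluster member $X$.*
2. *Every $Y\in K_a$ satisfies $Y=\hat\lambda_YL_a+e_Y$, where $\hat\lambda_Y\ne0$ and $e_Y$ is uncorrelated with every latent. On $K_1\cup\dots\cup K_k$, the covariance matrix of these errors is $\hat\theta$.*
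3. *We have $\hat\theta_{XY}=0$ for any two distinct chosen variables. In particular, the triples chosen from $K_1,\dots,K_k$ form a correct pure measurement model for all the latents.*
4. *Any other output group consists of at least $4d+3$ variables from outside the clusters. Under the hypothesis of Lemma 5 there is no other group.*

*Steps 1–4 use $O(p^3\log p)$ arithmetic operations, comparisons and square roots. Step 5 is trivial for $d=0$ and takes time $p^{O(d^5)}$ otherwise.*

**Proof of Theorem 1:**

By Lemmas 2 and 3, distinct groups $K_a\supseteq C_a$ reach step 4. Choose the sign of each $L_b$ so that $g_b(K_b)>0$. By Lemma 3 and (2), before any merge, each remaining $Y$ in a group $K$ satisfies

$$\hat\lambda_Y\hat\phi_{KK_b}=\frac{w_Y\,\psi_{KK_b}}{\sqrt{\psi_{K_bK_b}}}=w_Yg_b(K)=r_b(Y).\tag{5}$$

For $Y\in C_a$, taking $b=a$ gives $\hat\lambda_Y=\lambda_Y$. Taking general $b$ then gives $\hat\phi_{K_aK_b}=\phi_{ab}$.

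Two groups merge only if their entry in $\hat\phi$ is $\pm1$, so $K_a$ and $K_b$ never merge for $a\neq b$. Reversing and merging preserve all products $\hat\lambda_X\hat\lambda_Y\hat\phi_{K(X)K(Y)}$. They also preserve the equality of the two ends of (5), provided that we reverse $L_b$ whenever $K_b$ is reversed. This proves part 1.

For $Y\in K_a$, equation (5) now reads $r_b(Y)=\hat\lambda_Y\phi_{ab}$ for all $b$. So $e_Y=Y-\hat\lambda_YL_a$ is uncorrelated with every latent. For $Y'\in K_b$ it follows that $\operatorname{Cov}(e_Y,e_{Y'})=\sigma_{YY'}-\hat\lambda_Y\hat\lambda_{Y'}\phi_{ab}$. This proves part 2.

For $X\ne Y$, we have $\hat\theta_{XY}\ne0$ exactly when the pair is deviant. Step 3 enforces the hypotheses of Lemma 4, and merging preserves them, so part 3 follows. Part 4 follows from the size cut-off in step 3 and from Lemma 5.

To test a pair in step 1, ignore the positions where both covariances are zero, and count as exceptions those where exactly one is zero. Sort the ratios at the other positions and take a most frequent one, or $c=1$ if there are none. This costs $O(p\log p)$ per pair. Steps 2–4 cost $O(p^3)$ in total. □

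To recover the guarantee of Silva (n.d.), let $C_a$ be the set of indicators of $L_a$ that are pure in the true graph, and take $d=0$. Then (A4) is the requirement of three pure indicators, and faithfulness supplies the hypothesis of Lemma 5. The output is a pure model with exactly the true latents.

## 3 How many indicators are needed

The next result shows that (A4) cannot be weakened for even $d$, and can be weakened by at most one for odd $d$, whatever algorithm is used. We use one theorem of Szabó and Tardos (2006): for every $d\ge1$, there is a graph of maximum degree $d$, partitioned into classes of size $2d-1$, in which no independent set meets every class.

**Theorem 2** *There are Gaussian models satisfying (A1)–(A3) with the following properties.*

1. *For even $d$, two one-latent models with the same cluster, of size $4d+2$, have the same $\Sigma$ but loadings of different magnitudes. No three variables have mutually uncorrelated errors in both models.*
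2. *For $d\ge1$, a model with clusters of size $4d+1$ has no pure submodel with three indicators per latent.*
3. *For $d\ge1$, two two-latent models with clusters of size $4d$ have the same $\Sigma$, the same cluster $C_2$, and overlapping clusters $C_1$. Their latent correlations are $1/2$ and $1/4$.*

**Proof of Theorem 2:**

In parts 1 and 3, all variances are 1, and we specify the joint covariance matrix of latents and observed variables in terms of a number $s>0$. As $s\to0$ this matrix tends to a positive definite one. So for small $s$ it defines a Gaussian model.

*Part 1.* Let $\mathbf V$ be the union of disjoint sets $A$ and $B$ of size $2d+1$. Arrange each set in a cycle, and join every point to the $d/2$ nearest points on either side. The resulting graph is $d$-regular, and so is its complement within each set. Put $\sigma_{XY}=4s^2$ on the edges in $A$, $\sigma_{XY}=s^2/4$ on the edges in $B$, and $\sigma_{XY}=s^2$ on all other pairs.

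If all loadings equal $s$, the impure pairs are the edges. If the loadings are $2s$ on $A$ and $s/2$ on $B$, the impure pairs are the non-edges within $A$ and within $B$. Both models satisfy (A2) and (A3). Among any three variables, two lie in the same set, and that pair is impure in one of the models.

*Part 2.* Add two disjoint cliques of size $d+1$ to every class of the Szabó–Tardos graph. The classes now have size $4d+1$, and the maximum degree is still $d$. An independent set misses the original part of some class, so it has at most two vertices in that class.

Use the classes as clusters, with independent latents and unit loadings. Give the errors variance 1, covariance $1/(d+1)$ on the edges, and covariance zero elsewhere. This matrix is diagonally dominant, hence positive definite.

*Part 3.* Take disjoint sets $A,B_1,B_2$ of size $2d$ and $D$ of size $4d$. Form the complete graph on $A$, together with the complete bipartite graph between $B_1$ and $B_2$. This graph has a proper edge coloring with $2d$ colors, so it splits into graphs $G_1,G_2$ of maximum degree at most $d$.

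For $j=1,2$, put $\sigma_{XY}=j^2s^2$ on the edges of $G_j$, within $B_j$, and between $A$ and $B_j$. Put $\sigma_{XY}=s^2$ within $D$, and $\sigma_{XY}=s^2/2$ between $D$ and the rest.

Model $j$ has $C_1=A\cup B_j$ with loadings $js$, $C_2=D$ with loadings $s$, and $\phi_{12}=1/(2j)$. In both models $r_2=s/2$ outside $D$. In model 1 set $r_1=4s$ on $B_2$, and in model 2 set $r_1=s/2$ on $B_1$.

Comparing with (1), the impure pairs of model $j$ are the edges of $G_{3-j}$ within $A$ and the edges of $G_j$ between $B_1$ and $B_2$. So (A2) and (A3) hold in both models. □

## 4 Implementation issues

Table 1 tests exact equalities, so it must be modified for sample data. Under (A1)–(A4), the latent correlations can be estimated with an error bound that does not depend on the sizes of the impurities.

Suppose that the observed variables have unit variances, and that $|\lambda_X|\ge\lambda_0>0$ for all cluster members. Let $(\tilde\sigma_{XY})$ be a symmetric matrix within $\varepsilon$ of $\Sigma$ in every entry. Let $N(X)$ contain $X$, with $c_X=1$, and every $Y$ for which some $c_Y$ with $\lambda_0\le|c_Y|\le1/\lambda_0$ satisfies

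$$|\tilde\sigma_{YZ}-c_Y\tilde\sigma_{XZ}|\le(1+|c_Y|)\varepsilon$$

for all but at most $2d$ variables $Z\notin\{X,Y\}$. For each sign of $c_Y$, every inequality defines an interval, so a suitable $c_Y$ can be found by sorting endpoints. Define

$$M(X,X')=\operatorname*{median}_{Y\in N(X)\setminus\{X'\}}\frac{\tilde\sigma_{YX'}}{c_Y},\qquad\rho(X,X')=\frac{M(X,X')}{\sqrt{M(X,X)M(X',X')}}.$$

**Proposition 1** *Under these assumptions, if $\varepsilon\le\lambda_0^4/10$, then for all $X\in C_a$ and $X'\in C_b$,*

$$|M(X,X')-\lambda_X\lambda_{X'}\phi_{ab}|\le\frac{5\varepsilon}{\lambda_0^2},\qquad|\rho(X,X')-\operatorname{sign}(\lambda_X\lambda_{X'})\phi_{ab}|\le\frac{20\varepsilon}{\lambda_0^4}.$$

**Proof of Proposition 1:**

Loadings have magnitude at most 1, so the ratios $\lambda_Y/\lambda_X$ show that $C_a\subseteq N(X)$. For any $Y\in N(X)\setminus\{X\}$, the count in Lemma 1 gives $Z\in C_b$ with

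$$|\lambda_Z|\,|r_b(Y)-c_Yr_b(X)|\le2(1+|c_Y|)\varepsilon.$$

Thus $|r_b(Y)/c_Y-r_b(X)|\le4\varepsilon/\lambda_0^2$, which also holds for $Y=X$.

If $Y\neq X'$ and $X'$ is not impure with $Y$, then (1) shows that $\tilde\sigma_{YX'}/c_Y$ is within $\varepsilon/\lambda_0+4\varepsilon/\lambda_0^2$ of $\lambda_{X'}r_b(X)=\lambda_X\lambda_{X'}\phi_{ab}$. The median is taken over at least $4d+2$ terms, and at most $d$ of them fail this condition. This proves the first bound.

Put $\kappa=5\varepsilon/\lambda_0^4\le1/2$. After division by $|\lambda_X\lambda_{X'}|$, the numerator of $\rho$ is within $\kappa$ of its target, and the denominator is within $\kappa$ of 1. The error is therefore at most $2\kappa/(1-\kappa)\le4\kappa$. □

For $n$ independent Gaussian observations, standard concentration gives $\varepsilon=O(\sqrt{\log(p/\alpha)/n})$ with probability $1-\alpha$, once $n\ge\log(p/\alpha)$. Hence $O(\lambda_0^{-8}\gamma^{-2}\log(p/\alpha))$ observations give accuracy $\gamma\le1$ for all pairs of cluster members, uniformly over these models. If also $|\phi_{ab}|\le1-3\gamma$ for $a\ne b$, thresholding $|\rho|$ at $1-3\gamma/2$ decides which cluster members share a latent. The proposition makes no claim about variables outside the clusters.

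The other issue is the dependence of step 5 on $d$. With slightly larger clusters, the degree reduction of Graf et al. (2021) removes it. We use the theorem of Moser and Tardos (2010). Suppose that bad events, determined by independent coins, each have probability at most $\pi$ and share coins with at most $D$ others, where $e\pi(D+1)\le1$. Then resampling avoids all of them in expected polynomial time.

**Proposition 2** *Fix $0<\zeta\le1$. If the classes in Lemma 4 have size at least $\max\{4d+3,(4+\zeta)d\}$, the independent set can be found in expected polynomial time, with an exponent that depends only on $\zeta$.*

**Proof of Proposition 2:**

Let $D_0$ be a large constant depending on $\zeta$. If $d\le D_0$, apply Lemma 4. Otherwise start with degree bound $\Delta=d$, and trim the classes to size $m=\lceil(4+\zeta)d\rceil\le6\Delta$.

Keep each vertex with probability $1/2$. The bad events are that a class keeps fewer than $m/2-\Delta^{2/3}$ vertices, or that a vertex keeps more than $\Delta'=\Delta/2+\Delta^{2/3}$ neighbors. By Hoeffding's inequality, each has probability at most $\exp(-\Delta^{1/3}/3)$. Each shares coins with $O(\Delta^2)$ others, so resampling avoids them all.

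Trim the classes to $m'=\lceil m/2-\Delta^{2/3}\rceil$. Then $m/\Delta-O(\Delta^{-1/3})\le m'/\Delta'\le m/\Delta$. Repeat until $\Delta\le D_0$. The values of $\Delta$ decrease geometrically, so the ratio loses $O(D_0^{-1/3})\le\zeta/2$ in total.

At the end $\Delta\ge D_0/2$ and $m\ge(4+\zeta/2)\Delta\ge4\Delta+3$. Lemma 4 now applies with a constant degree bound. □

When all clusters have this larger size, use it as the cut-off in step 3. The proof of Theorem 1 is unchanged, and the whole procedure runs in expected polynomial time with an exponent independent of $d$.

## 5 Discussion

The bound $d$ is an input, but the exact number of impurities need not be known. If every cluster is known to have at least $m\ge3$ members, then $d=\lfloor(m-3)/4\rfloor$ is the most tolerant choice allowed by Theorem 1.

Without faithfulness or a similar assumption, additional groups cannot be excluded. The outside variables may themselves satisfy (A1)–(A4) for further latents. Our assumptions also bound impurities relative to all of $\mathbf V$. They do not cover a submodel that is pure only internally, with indicators that have unboundedly many impurities with the other variables. There, methods based on faithfulness can apply when ours does not.

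We have not determined whether the threshold for odd $d$ is $4d+2$ or $4d+3$, nor how far (A3) can be relaxed. At exactly $4d+3$ indicators, our purification step is proved polynomial only for fixed $d$. Recovery of the loadings and latent correlations does not depend on that step.

## References

Annamalai, C. (2018) "Finding perfect matchings in bipartite hypergraphs". *Combinatorica* 38(6).

Bing, X., Bunea, F. and Wegkamp, M. (2023) "Detecting approximate replicate components of a high-dimensional random vector with latent structure". *Bernoulli* 29(2).

Chandrasekaran, V., Sanghavi, S., Parrilo, P. and Willsky, A. (2011) "Rank-sparsity incoherence for matrix decomposition". *SIAM Journal on Optimization* 21(2).

Dai, T., Liu, W. and Zhang, X. (2025) "Independent transversal blow-up of graphs". arXiv:2502.19682.

Dong, X. et al. (2024) "A versatile causal discovery framework to allow causally-related hidden variables". *ICLR*. arXiv:2312.11001.

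Graf, A., Harris, D. and Haxell, P. (2021) "Algorithms for weighted independent transversals and strong colouring". *SODA*. arXiv:1907.00033.

Graf, A. and Haxell, P. (2020) "Finding independent transversals efficiently". *Combinatorics, Probability and Computing* 29(5).

Haxell, P. (2001) "A note on vertex list colouring". *Combinatorics, Probability and Computing* 10(4).

Hsu, D., Kakade, S. and Zhang, T. (2011) "Robust matrix decomposition with sparse corruptions". *IEEE Transactions on Information Theory* 57(11). arXiv:1011.1518.

Kang, H., Zhang, A., Cai, T. and Small, D. (2016) "Instrumental variables estimation with some invalid instruments and its application to Mendelian randomization". *Journal of the American Statistical Association* 111.

Kummerfeld, E. and Ramsey, J. (2016) "Causal clustering for 1-factor measurement models". *KDD*.

Moser, R. and Tardos, G. (2010) "A constructive proof of the general Lovász local lemma". *Journal of the ACM* 57(2).

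Ng, I., Dong, X., Dai, H., Huang, B., Spirtes, P. and Zhang, K. (2024) "Score-based causal discovery of latent variable causal models". *ICML*. arXiv:2605.20396.

Silva, R. (n.d.) "The new Washdown algorithm (first draft)". Center for Automated Learning and Discovery, Carnegie Mellon University.

Silva, R., Scheines, R., Glymour, C. and Spirtes, P. (2006) "Learning the structure of linear latent variable models". *Journal of Machine Learning Research* 7, 191–246.

Szabó, T. and Tardos, G. (2006) "Extremal problems for transversals in graphs with bounded degree". *Combinatorica* 26(3).

Vicard, P. (2000) "On the identification of a single-factor model with correlated residuals". *Biometrika* 87(1).
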